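\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Null laws of learned likelihood ratios in the Gaussian limit:\\
$\chi^2$ is asymptotically the worst case for delocalized fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used search for new physics maximizes a likelihood ratio $t$ over a
neural network, matches its null distribution to a $\chi^2$ law on
pseudo-experiments, and extrapolates to the discovery threshold. Wilks' theorem
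does not justify this. We determine all the null laws that $t$ can have as its
mean $d$ grows. We work in the Gaussian (large-count) limit, with exact
maximization over any class, convex or not, that is closed under shrinking the
fitted departure. The limit laws of $(t-d)/\sqrt{2d}$ are exactly the centered
laws $g(Z)$, with $Z$ standard normal and $g$ convex, nondecreasing and of slope
at most $\sqrt2$. If the fit is delocalized, as it is when fits to independent
pseudo-experiments become orthogonal, they are exactly those of slope at most
$1$. The $\chi^2_d$ calibration is then asymptotically valid at every fixed level
below $1/2$, whatever the number of parameters and the weight clipping. The proof
improves Gaussian isoperimetry by a factor $\sqrt2$ for functions with no
influential direction, and gives no rate. For convex and even penalties we prove
the explicit bound $\PP(t>x)\le1-\Phi\big(\sqrt{x-d-d\log(x/d)}\big)$ for every
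$d$ and every $x>d$. Among even classes, only unpenalized linear models give an
exact $\chi^2$ law.
\end{abstract}

\section{Introduction}\label{sec:intro}

A search that does not specify its signal has to fit a flexible model of the
departure from the Reference prediction. It then has to say how rarely noise alone
would produce so good a fit. At the $5\sigma$ threshold the probability in
question is $3\times10^{-7}$, which is too small to measure with
pseudo-experiments (toys) when each one requires training a network. Some
knowledge of the null distribution is therefore needed.

The New Physics Learning Machine (NPLM)~\cite{DW,DGPWZ21,DGPWZ22} uses twice the
maximized log-likelihood ratio, $t$. It clips the network weights at a value for
which toys agree with a $\chi^2$ law, and reads the significance from that law.
Its kernel version~\cite{Letizia} fits the number of degrees of freedom to the
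toys. Lei~\cite{Lei} raises two objections to the network procedure. Networks
violate the hypotheses of Wilks' theorem~\cite{Wilks}, and a clipping bound that
is spent on calibration cannot be chosen for power. Ref.~\cite{Lei} therefore
replaces $t$ by a cross-fitted statistic. The limit theorem for that statistic
requires the fitted departure, called the witness, to be stable. The same paper
finds that under the null hypothesis the witness is pure noise and the requirement
fails, a situation it calls the degenerate regime. In-sample statistics can be
more sensitive than held-out ones when they can be
calibrated~\cite{GLPW,HNS}, and a recent review~\cite{GRL} lists their analytic
calibration as an open problem.

In this paper we return to the in-sample statistic. We show that a strong form of
the degenerate regime is what makes its $\chi^2$ calibration safe. Our results
concern the Gaussian limit of the likelihood and its exact maximizer. They assume
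that the class allows the fitted departure to be shrunk towards zero, as every
clipped network with a linear output layer does. Let $d$ be the null mean of $t$.
\begin{itemize}
\item \emph{All limit laws.} As $d\to\infty$, the limit laws of
  $(t-d)/\sqrt{2d}$ are exactly the centered, convex, nondecreasing images of a
  standard normal variable with slope at most $\sqrt2$. If no fixed direction
  carries a non-vanishing share of the witness, they are exactly those with slope
  at most $1$ (Theorem~\ref{thm:main}). The $\chi^2$ law has slope $1$, so among
  these it has the heaviest upper tail. No convexity, smoothness or
  identifiability is assumed, and parameters are not counted.
\item \emph{A bound at every threshold.} If the penalty is convex and even, the
  significance of an observation $t>d$ is at least $\sqrt{t-d-d\log(t/d)}$, for
  every finite $d$ (Theorem~\ref{thm:convex}).
\item \emph{A converse to Wilks' theorem.} If the class is even, then
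  $\Var(t)\le2d$, with equality only for an unpenalized linear model. Near
  equality forces the fit to be nearly linear in the data
  (Theorem~\ref{thm:converse}).
\end{itemize}

Earlier theory is of three kinds. For singular models, including networks, the
large-sample limit of $t$ is known to be a supremum of a Gaussian
process~\cite{Chernoff,LiuShao,Fukumizu,Drton}. That supremum is our starting
point. Its tail has been studied model by model, for example by counting
upcrossings in a low-dimensional scan~\cite{Davies,GV}. In growing dimension,
normal limits are known for exponential families~\cite{Portnoy}, for nonparametric
smoothers~\cite{FZZ} and for convex constraints~\cite{GNP,HSS}, and tail bounds
are known for convex cones~\cite{MT}. For general classes, Boucheron and
Massart~\cite{BM} prove a Bernstein-type inequality whose constants are not those
of the $\chi^2$ law. In the Gaussian limit, the inequalities of
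Borell--Sudakov--Tsirelson~\cite{Borell,ST} and Ehrhard~\cite{Ehrhard} give the
convexity and the slope $\sqrt2$ above. By themselves they guarantee only
$3.5\sigma$ for a nominal $5\sigma$. Our main contribution is the slope $1$.

Section~\ref{sec:setup} defines the statistic and its Gaussian limit.
Section~\ref{sec:null} states the results and shows where they stop.
Section~\ref{sec:witness} checks their conditions for specific learners, and
Section~\ref{sec:discussion} discusses limitations. The proofs are in the
appendices.

\section{Statistical setup}\label{sec:setup}

\paragraph{Data.} The events are counted in $J$ bins. Under the Reference model
the counts are independent Poisson variables with means $N_0\pi_j(\nu)$, where the
$\pi_j$ are positive and continuously differentiable in the nuisance parameters
$\nu\in\R^r$. An independent auxiliary measurement gives
$\hat\nu_A\sim N(\nu,\Sigma_A)$, with $N_0\Sigma_A$ fixed and positive definite. A
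departure $f\in\R^J$ multiplies the $j$th mean by $e^{f_j}$. We write
$\ell(f,\nu)$ for the joint log-likelihood and $\nu^*$ for the true nuisance
value.

\paragraph{The statistic.} A learner is described by a penalty
$\mathrm{pen}:\R^J\to[0,\infty]$ with $\mathrm{pen}(0)=0$. For a clipped network
the penalty is zero on the functions that the network can represent and infinite
elsewhere. The statistic is
\begin{equation}\label{eq:tN}
t_{N_0}=2\sup_{f,\nu}\{\ell(f,\nu)-\mathrm{pen}(f)\}-2\sup_\nu\ell(0,\nu).
\end{equation}

\paragraph{Gaussian limit.} Let $G\sim N(0,I_J)$. For a function
$\Omega:\R^J\to[0,\infty]$ with $\Omega(0)=0$, put
\begin{equation}\label{eq:t}
t=t(G)=2\sup_{\theta\in\R^J}\Big\{\ip G\theta-\tfrac12|\theta|^2-\Omega(\theta)\Big\}.
\end{equation}
The following is a version of Chernoff's reduction~\cite{Chernoff} that is uniform
in the learner.

\begin{proposition}\label{prop:limit}
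Fix the binning and let $N_0\to\infty$, with the data generated under the
Reference model at nuisance values that tend to $\nu^*$. There are linear
bijections $f\mapsto\theta(f)$, depending only on the model, $N_0$ and $\nu^*$,
and a coupling of the data with $G$, such that with
$\Omega(\theta(f))=\mathrm{pen}(f)$,
\[
\sup_{\mathrm{pen}}\ \E\,|t_{N_0}-t|\to0 .
\]
\end{proposition}

Here $\theta(f)$ is the departure in units of the statistical error, with the
nuisance directions projected out. The learner may change with $N_0$, and toys may
be generated at a consistent estimate of $\nu^*$. From now on we
study~\eqref{eq:t}. Replacing $\Omega$ by its lower semicontinuous envelope does
not change $t$ and preserves the conditions below, so we assume that $\Omega$ is
lower semicontinuous. The maximizer $\hat\theta=\hat\theta(G)$ then exists and is
almost surely unique (Appendix~\ref{app:basic}). We call it the witness.

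\paragraph{Conditions on the learner.} We always assume the first of the following
conditions. The other two are used only where stated.
\begin{itemize}
\item \emph{Shrinkable} (S). $\Omega(s\theta)\le s\,\Omega(\theta)$ for
  $0<s\le1$.
\item \emph{Even} (E). $\Omega(-\theta)=\Omega(\theta)$.
\item \emph{Convex} (C). $\Omega$ is convex. This implies (S).
\end{itemize}
A clipped network with a linear output layer satisfies (S) and (E) at any depth
and with any activation, because its output layer can be multiplied by any
$s\in[-1,1]$.

\paragraph{Three summaries.} The results involve the null expectations
\begin{equation}\label{eq:summaries}
d=\E\,t,\qquad v=\E|\hat\theta|^2,\qquad
\kappa=\sup_{|e|=1}\E\,\frac{\ip{\hat\theta}e^2}{t},
\end{equation}
with $0/0=0$. Under (S) we have $|\hat\theta|^2\le t$, so $v\le d$ and
$\kappa\le1$. A sequence of learners is \emph{delocalized} if $\kappa\to0$. Let
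$\hat\theta'$ be the witness fitted to an independent toy. Bounding the operator
norm of $\E[\hat\theta\hat\theta^\top/t]$ by its Frobenius norm gives
\begin{equation}\label{eq:cos}
\kappa^2\le\E\,\frac{\ip{\hat\theta}{\hat\theta'}^2}{|\hat\theta|^2\,|\hat\theta'|^2}.
\end{equation}
A learner is therefore delocalized if its fits to independent toys become
orthogonal. A linear model of dimension $d$ has $\kappa=1/d$. A witness that is
stable in the sense of Ref.~\cite{Lei} is at the other extreme, since it points in
nearly the same direction in every toy.

Throughout, $Z$ is a standard normal variable, $\Phi$ is its distribution
function, $\bar\Phi=1-\Phi$, and $\rightsquigarrow$ denotes convergence in
distribution.

\section{The null law}\label{sec:null}

\subsection{All limit laws}\label{sec:null-main}

For $L>0$, let $\mathcal G_L$ be the set of convex, nondecreasing, $L$-Lipschitz
functions $g:\R\to\R$ with $\E g(Z)=0$. We consider arbitrary sequences of
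problems~\eqref{eq:t}, in which both $J$ and $\Omega$ may vary.

\begin{theorem}\label{thm:main}
Assume \textup{(S)} and $d\to\infty$, and let $Y=(t-d)/\sqrt{2d}$.
\begin{enumerate}
\item[(a)] Every subsequence has a further subsequence along which
  $Y\rightsquigarrow g(Z)$ for some $g\in\mathcal G_{\sqrt2}$.
\item[(b)] If $\kappa\to0$, every such $g$ belongs to $\mathcal G_1$.
\item[(c)] Every $g\in\mathcal G_{\sqrt2}$ arises from some such sequence of
  problems, and every $g\in\mathcal G_1$ arises from one with $\kappa\to0$.
\end{enumerate}
\end{theorem}

The $\chi^2_d$ law corresponds to $g(z)=z$. A delocalized learner need not follow
it, and need not be asymptotically normal. Its quantiles, however, cannot spread
faster than those of $\chi^2_d$.

\begin{corollary}\label{cor:valid}
Assume \textup{(S)}, $d\to\infty$ and $\kappa\to0$.
\begin{enumerate}
\item[(i)] Let $\hat d$ be the average of $t$ over $m$ independent toys, where
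  $m\to\infty$ at any rate. For each fixed $\alpha\in(0,1/2)$, the test that
  rejects above the $(1-\alpha)$-quantile of $\chi^2_{\hat d}$ has asymptotic
  false-positive rate at most $\alpha$.
\item[(ii)] Fix $z_0\in\R$ and $u>0$. If the thresholds $x_0$ satisfy
  $\PP(t>x_0)\le\bar\Phi(z_0)$, then
  \[
  \limsup\PP\big(t>x_0+u\sqrt{2d}\big)\le\bar\Phi(z_0+u).
  \]
\item[(iii)] $\limsup\Var(t)/2d\le1$, and $Y\rightsquigarrow Z$ if and only if
  $\Var(t)/2d\to1$.
\end{enumerate}
\end{corollary}

Part (ii) plays the role of the Gross--Vitells extrapolation~\cite{GV}. A tail
probability is measured at a threshold that toys can reach and is carried to one
that they cannot. Linear models attain the bounds in (i) and (ii).

\subsection{Where the factor \texorpdfstring{$\sqrt2$}{sqrt 2} comes from}
\label{sec:null-iso}

Under (S), $\sqrt t$ is a $1$-Lipschitz function of $G$. Gaussian isoperimetry
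says that such a function fluctuates no more than a single coordinate, whose
variance is $1$. The square root of a $\chi^2_d$ variable has variance close to
$1/2$. The next result shows that only fixed linear directions can account for the
difference.

For a random variable $X$, define its \emph{quantile map} by
\[
g_X(z)=\inf\{x:\PP(X\le x)\ge\Phi(z)\},
\]
so that $g_X(Z)$ has the law of $X$.

\begin{theorem}\label{thm:iso}
Let $F_n:\R^{J_n}\to\R$ be $1$-Lipschitz, with $\E F_n(G)=0$ and
\[
\kappa_n\coloneqq\sup_{|e|=1}\E\ip{\nabla F_n(G)}e^2\to0 .
\]
If $F_n(G)\rightsquigarrow X$, then $g_X$ is $(1/\sqrt2)$-Lipschitz.
\end{theorem}

The proof approximates $F_n$ by a function of finitely many polynomials in $G$
that behave as independent standard normal variables. The gradient of such a
polynomial of degree $q$ has length close to $\sqrt q$, and the gradients are
nearly orthogonal. A $1$-Lipschitz function can therefore depend on one of them
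with slope at most $1/\sqrt q$, and the hypothesis excludes $q=1$.

The decomposition is a compactness version of the regularity lemma of De and
Servedio~\cite{DS}; see also Kane~\cite{Kane}. The normality of its pieces is the
mechanism of the fourth-moment theorem~\cite{NP,PT,NOL}. We prove both in the form
needed. The new step is to carry the Lipschitz constraint through the
decomposition.

Theorem~\ref{thm:iso} also has a geometric reading. Let $A_n\subset\R^n$ be closed,
have Gaussian measure $\Phi(a)$, and be invariant under a group of orthogonal maps
that acts irreducibly, such as the signed permutations. For
$F=\operatorname{dist}(\cdot,A_n)$, the matrix $\E\nabla F\nabla F^\top$ is a
multiple of the identity, so $\kappa_n\le1/n$. Applying the theorem to $F-\E F$
gives, for $u>0$,
\[
\liminf\PP\{\operatorname{dist}(G,A_n)\le u\}\ge\Phi(a+\sqrt2\,u),
\]
and centered balls attain this. Symmetry under $x\mapsto-x$ alone, the setting of
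Refs.~\cite{Barthe,BJ}, is not enough, as a slab shows.

\subsection{A bound at every threshold for convex learners}\label{sec:null-convex}

Theorem~\ref{thm:main} is asymptotic. Under (C) and (E) an explicit bound holds
with no condition on $d$, $J$ or $\kappa$. We exclude the case $v=0$, in which
$t\equiv0$.

\begin{theorem}\label{thm:convex}
Assume \textup{(C)} and \textup{(E)}. For $0\le\lambda<1$,
\begin{equation}\label{eq:mgf}
\E\,e^{\lambda(t-d)/2}\le e^{-\lambda v/2}(1-\lambda)^{-v/2}
=\E\,e^{\lambda(\chi^2_v-v)/2},
\end{equation}
and for every $y>0$,
\begin{equation}\label{eq:tail}
\PP(t>d+y)\le\bar\Phi\Big(\sqrt{y-v\log(1+y/v)}\Big).
\end{equation}
In particular, whenever $x>\bar d\ge d$,
\begin{equation}\label{eq:tail1}
\PP(t>x)\le\bar\Phi\Big(\sqrt{x-\bar d-\bar d\log(x/\bar d)}\Big).
\end{equation}
\end{theorem}

Linear models give equality in~\eqref{eq:mgf}. The right-hand side
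of~\eqref{eq:tail1} is the usual signed-root approximation to the $\chi^2$ tail,
so little is lost. A value of $t$ that the $\chi^2_d$ law converts to $5\sigma$ is
guaranteed about $4.9\sigma$ at $d=13$ and $4.95\sigma$ at $d=96$.

\subsection{When the \texorpdfstring{$\chi^2$}{chi-square} law is exact}
\label{sec:null-converse}

\begin{theorem}\label{thm:converse}
Assume \textup{(S)} and \textup{(E)}. There is a fixed positive semidefinite
matrix $A$ such that
\begin{equation}\label{eq:rigid}
\E\big(t-d-G^\top AG+\tr A\big)^2\le\E|\hat\theta-AG|^2\le2d-\Var(t).
\end{equation}
Moreover, the following are equivalent: $t$ has a $\chi^2$ law; $\Var(t)=2d$;
$\Omega$ is zero on a linear subspace and infinite off it.
\end{theorem}

The inequality $\Var(t)\le2d$ follows from the familiar improvement of the
Gaussian Poincar\'e inequality for even functions. Its remainder gives a precise
form to the second objection of Ref.~\cite{Lei}. Suppose the clipping is tuned
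until the mean and variance of $t$ agree with those of a $\chi^2$ law. Then, on
null data, the network has been tuned to act as a fixed linear smoother, and $t$
as a fixed quadratic form. By Corollary~\ref{cor:valid}, a delocalized learner
with growing $d$ does not need this tuning for validity.

\subsection{Algorithm and cost}\label{sec:null-algo}

\begin{enumerate}
\item Choose the learner and its regularization without looking at the data.
\item Fit it to $m$ toys, and record $t$ and the witness for each.
\item Average the squared cosine in~\eqref{eq:cos} over pairs of toys, as a
  diagnostic of delocalization.
\item Fit the learner to the full data set, and refer $t$ to $\chi^2_{\hat d}$.
\end{enumerate}
The cost is $m+1$ fits, and no events are held out. Under (C) and (E), step 3 can
be omitted and~\eqref{eq:tail1} used in step 4. The error in $\hat d$ can then be
bounded explicitly. The variable $\sqrt{\hat d}$ is an $m^{-1/2}$-Lipschitz
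function of the noise in the toys, with second moment $d$. By Gaussian
concentration, $\bar d=\big(\sqrt{\hat d}+(1+u)/\sqrt m\big)^2$ is at least $d$
except with probability $e^{-u^2/2}$. This probability is added to the $p$-value.

\subsection{Where it can fail}\label{sec:null-fail}

\paragraph{One-sided searches.} Allow an arbitrary excess in each coordinate and
no deficit. Then $t=\sum_j\max(G_j,0)^2$, so $d=J/2$ and $\Var(t)=5d/2$. For large
$J$, a nominal $5\sigma$ is $4.5\sigma$. This class is convex, but it is neither
even nor delocalized, since every witness has a large component along
$(1,\dots,1)$.

\paragraph{Even classes that are not convex.} A thin double cone gives
$Y\rightsquigarrow\sqrt2\,(|Z|-\E|Z|)$ (Appendix~\ref{app:main}). Its
false-positive rate at a nominal $5\sigma$ is about fifty times too large. Hence
neither (C) nor (E) can be dropped from Theorem~\ref{thm:convex}.

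\paragraph{Agreement in the bulk.} By Theorem~\ref{thm:main}(c), the limit can be
$g(z)=\max\{z,\,z_0+\sqrt2(z-z_0)\}$, up to centering. Such a statistic agrees
asymptotically with a $\chi^2$ law up to significance $z_0$. Beyond that point, a
nominal $z$ is only $z_0+(z-z_0)/\sqrt2$. Without a condition such as
delocalization, perfect agreement down to a tail probability of $1\%$ guarantees
only $4.2\sigma$ for a nominal $5\sigma$.

\section{Witnesses}\label{sec:witness}

\subsection{Dictionary and kernel witnesses}\label{sec:witness-dict}

A linear expansion with a convex, even penalty on its coefficients satisfies (C)
and (E). This includes kernel ridge fits, and the dictionary of Ref.~\cite{Lei},
which has unpenalized smooth atoms and $\ell_1$-penalized bumps.
Theorem~\ref{thm:convex} applies for any number of atoms and any correlation
between them. It also applies to a network with one hidden layer of at least $J+1$
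units, clipped inner weights and an $\ell_1$ constraint on the output weights,
because that class is convex by Carath\'eodory's theorem.

\subsection{Neural-network witness}\label{sec:witness-nn}

A narrow network is not convex, but it can be delocalized by symmetry alone.
Consider unbinned events with $p$ features that are independent and standard
normal under the Reference model. Let the only nuisance be an unconstrained
normalization. The Gaussian model is~\eqref{eq:t} with $G$ a white noise on
$L^2(N(0,I_p))$ and with $\theta$ equal to $\sqrt{N_0}$ times the centered network
output. The supremum is taken over a countable dense subset of the class.

\begin{proposition}\label{prop:nn}
In this model, take fully connected networks with a linear output layer and $H$
units in the first hidden layer, with the weights of each layer clipped at a common
bound. The depth, the other widths and the bounds are arbitrary, and so are the
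activations, provided that the outputs are square integrable and $d<\infty$. If
$d\to\infty$ and $H^2/p\to0$, then every subsequential limit of $Y$ is $g(Z)$ with
$g\in\mathcal G_1$, and parts \textup{(i)} and \textup{(ii)} of
Corollary~\ref{cor:valid} hold.
\end{proposition}

\subsection{Delocalizing any learner}\label{sec:witness-repair}

When $d$ is large, a large $\kappa$ means that the witness has a component of
order $\sqrt d$ in a direction where the noise is of order one. The class forces
this component on the fit, and a free linear term can cancel it.

\begin{proposition}\label{prop:repair}
Assume \textup{(S)}, $0<\epsilon<1$ and $d\ge32/\epsilon$. One can add to the
model at most $17\epsilon^{-1}\log(J/d)$ fixed directions, with unpenalized
coefficients, so that the enlarged model satisfies \textup{(S)}, has null mean at
least $d$, and has $\kappa\le\epsilon$.
\end{proposition}

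The directions are found one at a time, as leading eigenvectors of
$\E[\hat\theta\hat\theta^\top/t]$, and do not depend on the observed data. Taking
$\epsilon\to0$ slowly, every sequence of shrinkable learners with $d\to\infty$ has
an enlargement to which Corollary~\ref{cor:valid} applies.

\section{Discussion}\label{sec:discussion}

For a learned likelihood ratio, the $\chi^2$ law is best read as an upper bound.
In the Gaussian limit it bounds the tail asymptotically for every shrinkable,
delocalized learner with growing $d$. Its signed-root form bounds the tail at every
threshold above the mean for convex, even learners. The relevant number of degrees
of freedom is the null mean of $t$. Within these classes, regularization can be
chosen for power while the fit and the test use the same events.

\paragraph{Limitations and outlook.}
\begin{itemize}
\item \emph{No rate without convexity.} Theorem~\ref{thm:iso} is proved by
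  compactness. It does not say how small $\kappa$ must be for a given level, and a
  finite set of toys can miss a rare localized fit. It therefore does not certify
  $5\sigma$ for a particular small network, including those of
  Refs.~\cite{DGPWZ22,Lei}. We have not measured $\kappa$ on their benchmarks.
\item \emph{Low counts.} Proposition~\ref{prop:limit} transfers the tail bounds to
  Poisson data when the counts are large enough for the binning in use. A network
  that isolates a few events, or a Reference sample whose fluctuations matter, is
  outside this regime.
\item \emph{Incomplete training.} An optimizer that stops early returns some
  $t'\le t$. The bounds hold for $t'$ when $d$, $v$ and $x_0$ refer to the exact
  maximum. In Corollary~\ref{cor:valid}(i), the toys may also be fitted by that
  optimizer if $\E(t-t')=o(\sqrt d)$.
\item \emph{Conservativeness.} When $g$ has slope well below one, the $\chi^2$
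  calibration gives away significance. Anchoring at a measured quantile, as in
  Corollary~\ref{cor:valid}(ii), recovers the part of that loss below the anchor.
\end{itemize}

\appendix

\section{The Gaussian limit and basic facts}\label{app:prelim}

\subsection{Proof of Proposition~\ref{prop:limit}}

Let the data be generated at $\nu'\to\nu^*$, with counts $N_j$ and means
$m_j=N_0\pi_j(\nu')$. Define three vectors in $\R^{J+r}$:
\begin{align*}
W_{N_0}&=\Big(\big((N_j-m_j)/\sqrt{m_j}\big)_j,\ \Sigma_A^{-1/2}(\hat\nu_A-\nu')\Big),\\
\eta(f,\nu)&=\Big(\big(\sqrt{m_j}\,[f_j+\log\pi_j(\nu)-\log\pi_j(\nu')]\big)_j,\ \Sigma_A^{-1/2}(\nu-\nu')\Big),\\
\bar\eta(f,\nu)&=\Big(\big(\sqrt{N_0\pi_j(\nu^*)}\,[f_j+s_j^\top(\nu-\nu')]\big)_j,\ \Sigma_A^{-1/2}(\nu-\nu')\Big),
\end{align*}
where $s_j=\nabla\log\pi_j(\nu^*)$. Write $\eta_A$ for the last block of $\eta$.
Then $\ell(f,\nu)-\ell(0,\nu')=\Lambda_{N_0}(\eta(f,\nu))$, where
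\[
\Lambda_{N_0}(\eta)=\ip{W_{N_0}}\eta
-\sum_jm_j\big(e^{\eta_j/\sqrt{m_j}}-1-\eta_j/\sqrt{m_j}\big)-\tfrac12|\eta_A|^2 .
\]
By the central limit theorem and Skorokhod's representation, we may assume that
$W_{N_0}\to W\sim N(0,I_{J+r})$ almost surely. Then $\Lambda_{N_0}$ converges
locally uniformly to $\Lambda(\eta)=\ip W\eta-|\eta|^2/2$. Both functions are
concave and vanish at $0$. For large $N_0$, both are therefore negative outside
the ball of radius $2|W|+1$.

The suprema in~\eqref{eq:tN} are at least $\ell(0,\nu')$ and the penalty is
nonnegative, so only this ball matters. If $\eta(f,\nu)$ or $\bar\eta(f,\nu)$ lies
in it, then $\sqrt{N_0}(\nu-\nu')$ and $\sqrt{N_0}f$ are bounded, and
$\eta-\bar\eta\to0$ uniformly. Replacing $\Lambda_{N_0}(\eta)$ by
$\Lambda(\bar\eta)$ thus changes $t_{N_0}$ by $o(1)$ almost surely, uniformly in
the penalty.

The vectors $\bar\eta(0,\nu)$ form a fixed $r$-dimensional subspace $V$. Let
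$\theta(f)$ and $G$ be the projections of $\bar\eta(f,\nu')$ and $W$ on
$V^\perp\cong\R^J$. The map $\theta$ is linear, and it is injective because a
nonzero vector of $V$ has a nonzero last block. Maximizing over $\nu$ gives
\[
\sup_\nu\Lambda(\bar\eta(f,\nu))-\sup_\nu\Lambda(\bar\eta(0,\nu))
=\ip G{\theta(f)}-\tfrac12|\theta(f)|^2,
\]
which yields~\eqref{eq:t}. Finally, $0\le t\le|W|^2$ and
$0\le t_{N_0}\le2\sup\Lambda_{N_0}\le2|W_{N_0}|^2$, because
$N\log(N/m)-N+m\le(N-m)^2/m$. These bounds are uniformly integrable, which gives
convergence in mean. \qed

\subsection{Basic facts}\label{app:basic}

\paragraph{The witness is a gradient.} The objective in~\eqref{eq:t} is upper
semicontinuous and tends to $-\infty$, so a maximizer exists. The function $t$ is a
supremum of affine functions with $0\le t(x)\le|x|^2$. It is therefore convex,
locally Lipschitz and differentiable almost everywhere. Every maximizer is a
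subgradient of $t/2$, so almost everywhere $\hat\theta=\nabla t/2$.

\paragraph{The root statistic is Lipschitz.} Assume (S) and let
$a=\ip x{\hat\theta}-\Omega(\hat\theta)$. Comparing $\hat\theta$ with
$s\hat\theta$ gives $sa-s^2|\hat\theta|^2/2\le a-|\hat\theta|^2/2$ for $0<s<1$.
Letting $s\to1$ gives $a\ge|\hat\theta|^2$, so
\begin{equation}\label{eq:self}
t=2a-|\hat\theta|^2\ge|\hat\theta|^2 .
\end{equation}
For each $\delta>0$ the gradient of $\sqrt{t+\delta}$ thus has length at most one
almost everywhere. Hence $\sqrt t$ is $1$-Lipschitz, with gradient
$\hat\theta/\sqrt t$ almost everywhere. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\Var(\sqrt t)\le1,\qquad\Var(t)\le4v\le4d .
\end{equation}

\paragraph{Quantile maps.} We use three standard facts.
\begin{description}
\item[(Q1)] If $F$ is $L$-Lipschitz, then $g_{F(G)}$ is $L$-Lipschitz. This is the
  Gaussian isoperimetric inequality~\cite{Borell,ST}. In particular, all moments
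  of $F(G)-\E F(G)$ are bounded in terms of $L$.
\item[(Q2)] If $F$ is convex, then $g_{F(G)}$ is convex. Ehrhard's
  inequality~\cite{Ehrhard} states that $A\mapsto\Phi^{-1}(\PP(G\in A))$ is concave
  under Minkowski convex combinations of convex sets. Applied to the sublevel sets
  of $F$, it shows that the epigraph
  $\{(z,x):\Phi^{-1}(\PP(F\le x))\ge z\}$ is convex. This use of the inequality is
  known from Refs.~\cite{Kwapien,PV}.
\item[(Q3)] If $X_n\rightsquigarrow X$, then $g_{X_n}\to g_X$ at the continuity
  points of the monotone function $g_X$. Convexity and Lipschitz bounds of quantile
  maps therefore pass to weak limits.
\end{description}

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

\paragraph{Hermite expansions.} We use the following standard
facts~\cite{NPbook}. The space $L^2$ of the standard Gaussian measure is the
orthogonal sum of the Hermite chaoses of degrees $q\ge0$. An element of the $q$th
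chaos is $I_q(a)$ for a symmetric $q$-tensor $a$, and $\E I_q(a)^2=q!\,|a|^2$. On
polynomials of bounded degree, all $L^k$ norms with $2\le k<\infty$ are equivalent,
with constants independent of the dimension. For a smooth vector field $U$ that
grows polynomially together with its derivatives, put
$\delta U=\ip xU-\operatorname{div}U$. Then
\begin{equation}\label{eq:ibp}
\E\ip{\nabla F}U=\E[F\,\delta U],\qquad\delta\nabla I_q(a)=q\,I_q(a),
\end{equation}
for $F$ Lipschitz or polynomial. If $F$ has chaos components $F^{(q)}$, then
$\E|\nabla F|^2=\sum_qq\,\E(F^{(q)})^2$.

\paragraph{Primitive sequences.} Fix a free ultrafilter on $\mathbb N$, and write
$\lim_\omega$ for limits along it. Let $\mathcal L$ be the Hilbert space
ultraproduct of the Gaussian $L^2$ spaces on $\R^{J_n}$. Its elements are the
$L^2$-bounded sequences $B=(B_n)$, modulo null sequences, with inner product
$\lim_\omega\E[B_nC_n]$. Let $\mathcal H_q$ be the closed subspace of sequences in
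the $q$th chaos, and let $\mathcal P_q=\mathcal H_0\oplus\dots\oplus\mathcal H_q$.
By the equivalence of norms, termwise multiplication is a continuous bilinear map
$\mathcal P_q\times\mathcal P_{q'}\to\mathcal P_{q+q'}$.

For $q\ge1$, call $\xi\in\mathcal H_q$ \emph{primitive} if it is orthogonal to
every product $BC$ with $B\in\mathcal H_l$, $C\in\mathcal H_{q-l}$ and $1\le l<q$.
The primitives of a given degree form a linear space, and every element of
$\mathcal H_1$ is primitive.

\paragraph{Step 1: primitives generate everything.} Let $\mathcal A_q$ be the span
of the constants and of the products of primitives whose degrees sum to at most
$q$. We show by induction that $\mathcal A_q$ is dense in $\mathcal P_q$. This is
clear for $q=0$. Let $\xi\in\mathcal P_q$ be orthogonal to $\mathcal A_q$. By the
induction hypothesis it is orthogonal to $\mathcal P_{q-1}$, so it lies in
$\mathcal H_q$. By the induction hypothesis and the continuity of multiplication,
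each product $BC$ as above is a limit of elements of $\mathcal A_q$. Hence $\xi$ is
primitive. It then belongs to $\mathcal A_q$, and so $\xi=0$.

\paragraph{Step 2: gradients of primitives.} Let $\xi$ and $\xi'$ be primitive, of
degrees $q\ge q'$. We claim that
\begin{equation}\label{eq:gamma}
\lim\nolimits_\omega\E\Big(\ip{\nabla\xi_n}{\nabla\xi'_n}-q\,\E[\xi_n\xi_n']\Big)^2=0 .
\end{equation}
Write $\xi_n=I_q(a_n)$ and $\xi'_n=I_{q'}(a'_n)$. For $1\le l<q$, let $\|a_n\|_l$
be the operator norm of $a_n$ viewed as a $J_n^l\times J_n^{q-l}$ matrix. Since
$a_n$ is symmetric, this norm equals $\ip{a_n}{b_n\otimes c_n}$ for some symmetric
unit tensors $b_n$ and $c_n$. Also
\[
\E[\xi_n\,I_l(b_n)\,I_{q-l}(c_n)]=q!\,\ip{a_n}{b_n\otimes c_n},
\]
so primitivity gives $\lim_\omega\|a_n\|_l=0$.

The product formula for chaoses reads
\[
\ip{\nabla\xi_n}{\nabla\xi'_n}
=\sum_{l=1}^{q'}l\cdot l!\binom ql\binom{q'}l\,I_{q+q'-2l}\big(a_n\tilde\otimes_la'_n\big),
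\]
where $\tilde\otimes_l$ contracts $l$ pairs of indices and symmetrizes the result.
A contraction is a matrix product, so for $l<q$ its norm is at most
$\|a_n\|_l\,|a'_n|$, which has limit zero. The only other term occurs when
$l=q=q'$, and it is the constant $q\,\E[\xi_n\xi'_n]$. When $q>q'$ that expectation
is zero. This proves~\eqref{eq:gamma}.

\paragraph{Step 3: reduction to finitely many normal variables.} Fix $\epsilon>0$.
Since $\E|\nabla F_n|^2\le1$, the part of $F_n$ of degree above $q$ has squared
norm at most $1/q$, uniformly in $n$. By Step 1, there are primitives
$\xi^1,\dots,\xi^k$, of degrees $q_1,\dots,q_k$, and a polynomial $Q$ on $\R^k$
such that
\[
\lim\nolimits_\omega\|F_n-Q(\xi_n)\|_2<\epsilon,\qquad\xi_n=(\xi^1_n,\dots,\xi^k_n).
\]
By changing basis within each degree, we may take the $\xi^i$ orthonormal in
$\mathcal L$. Put $\Gamma^{ij}_n=\ip{\nabla\xi^i_n}{\nabla\xi^j_n}$. Only finitely
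many limits are involved, so by Step 2 we can pass to an ordinary subsequence along
which
\begin{equation}\label{eq:sub}
\|F_n-Q(\xi_n)\|_2<\epsilon,\qquad\Gamma^{ij}_n\to q_i\mathbf 1\{i=j\}\ \text{ in }L^2 .
\end{equation}
By tightness we may also assume that $(F_n,\xi_n)\rightsquigarrow(X,\zeta)$
jointly. The first coordinate has the law of the $X$ in the theorem.

For any polynomial $h$ on $\R^k$, Eq.~\eqref{eq:ibp} gives
\[
q_i\,\E[\xi^i_nh(\xi_n)]=\sum_j\E[\partial_jh(\xi_n)\,\Gamma^{ij}_n].
\]
All moments of $\xi_n$ are bounded, so in the limit
$\E[\zeta_ih(\zeta)]=\E\,\partial_ih(\zeta)$. These identities force the moments
of $\zeta$ to be those of $N(0,I_k)$, and hence $\zeta\sim N(0,I_k)$.

Let $F(\zeta)=\E[X\mid\zeta]$. By~\eqref{eq:sub} and Fatou's lemma,
\begin{equation}\label{eq:close}
\|X-F(\zeta)\|_2\le\|X-Q(\zeta)\|_2\le\epsilon .
\end{equation}

\paragraph{Step 4: the function $F$ is $(1/\sqrt2)$-Lipschitz.} Let
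$h:\R^k\to\R^k$ be smooth with compact support. Define a vector field on
$\R^{J_n}$ by
\[
U_n=\sum_iq_i^{-1}h_i(\xi_n)\,\nabla\xi^i_n .
\]
By~\eqref{eq:ibp} and the product rule,
\[
\delta U_n=\sum_ih_i(\xi_n)\,\xi^i_n-\sum_{i,j}q_i^{-1}\partial_jh_i(\xi_n)\,\Gamma^{ij}_n .
\]
Using~\eqref{eq:sub} and $\E F_n^2\le1$, we obtain
\begin{equation}\label{eq:dual}
\E\ip{\nabla F_n}{U_n}=\E[F_n\,\delta U_n]\to
\E\big[F(\zeta)\big(\ip\zeta{h(\zeta)}-\operatorname{div}h(\zeta)\big)\big].
\end{equation}

We bound the left-hand side in two parts. If $q_i=1$, then $\nabla\xi^i_n$ is a
constant vector whose length tends to one. By the Cauchy--Schwarz inequality, its
term contributes at most $(1+o(1))\|h_i\|_\infty\sqrt{\kappa_n}$, which tends to
zero. Let $U'_n$ be the sum of the terms with $q_i\ge2$. Since $|\nabla F_n|\le1$,
it contributes at most $\E|U'_n|$. By~\eqref{eq:sub},
\[
\E|U'_n|\to\E\Big(\sum_{i:\,q_i\ge2}\frac{h_i(\zeta)^2}{q_i}\Big)^{1/2}
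\le\frac{\E|h(\zeta)|}{\sqrt2}.
\]

Let $\varphi$ be the density of $\zeta$ and put $w=h\varphi$. The limit
in~\eqref{eq:dual} equals $-\int F\operatorname{div}w$. We have shown that
\[
\Big|\int F\operatorname{div}w\Big|\le\frac1{\sqrt2}\int|w|
\]
for every smooth, compactly supported vector field $w$. The distributional gradient
of the locally integrable function $F$ is therefore bounded by $1/\sqrt2$, and $F$
has a $(1/\sqrt2)$-Lipschitz version.

\paragraph{Conclusion.} By (Q1), the quantile map of $F(\zeta)$ is
$(1/\sqrt2)$-Lipschitz. By~\eqref{eq:close}, the law of $F(\zeta)$ tends to that of
$X$ as $\epsilon\to0$. The theorem follows from (Q3). \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:valid}}
\label{app:main}

\paragraph{Parts (a) and (b).} Let $\mu=\E\sqrt t$ and $F=\sqrt t-\mu$.
By~\eqref{eq:var}, $0\le d-\mu^2\le1$. By (Q1), all moments of $F$ are bounded.
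Hence
\begin{equation}\label{eq:YF}
Y=\frac{2\mu F+F^2-\E F^2}{\sqrt{2d}}=\sqrt2\,F+o(1)\quad\text{in }L^4 .
\end{equation}
The variables $Y$ are tight, and their first two moments converge along every
weakly convergent subsequence. Let $g$ be the quantile map of a limit. Then
$\E g(Z)=0$. The map $g$ is convex by (Q2) applied to $Y$, together with (Q3). It
is $\sqrt2$-Lipschitz by~\eqref{eq:YF}, (Q1) and (Q3). This proves (a).

Since $\nabla F=\hat\theta/\sqrt t$, the quantity $\kappa_n$ of
Theorem~\ref{thm:iso} is the $\kappa$ of~\eqref{eq:summaries}. That theorem
and~\eqref{eq:YF} give (b).

\paragraph{Part (c).} First let $g_0(z)=\max_{j\le k}(c_j+s_jz)$ with
$0<s_j\le1$. Let $\mathcal U_n$ be a compact set of unit vectors in $\R^n$, and put
$\rho=\max_{u\in\mathcal U_n}\ip Gu$. Suppose that
$\rho-R_n\rightsquigarrow\sigma Z$ for some $\sigma>0$ and constants
$R_n\to\infty$. Set $b_j=R_n-(\sqrt{R_n}+\sigma c_j)/s_j$, which is positive for
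large $n$. Define
\[
\Omega(\theta)=\min_{j\le k}\Big\{\tfrac12(s_j^{-2}-1)|\theta|^2+b_j|\theta|\Big\}
\]
on the nonnegative multiples of $\mathcal U_n$, and $\Omega=\infty$ elsewhere. This
penalty satisfies (S). Maximizing over the direction and the length of $\theta$
gives
\[
\sqrt t=\max_js_j(\rho-b_j)_+,\qquad\text{so}\qquad
\sqrt t-\sqrt{R_n}\rightsquigarrow\sigma g_0(Z).
\]
Since $\Var(\sqrt t)\le1$, the means converge as well. Thus $d\to\infty$, and
by~\eqref{eq:YF},
\[
Y\rightsquigarrow\sqrt2\,\sigma\,\{g_0(Z)-\E g_0(Z)\}.
\]

We use two choices of $\mathcal U_n$. For the whole sphere, $\rho=|G|$,
$R_n=\sqrt n$ and $\sigma=1/\sqrt2$, and rotation invariance gives
$\kappa\le1/n$. For the unit vectors with $u_1=(1-n^{-1/2})^{1/2}$,
\[
\rho=(1-n^{-1/2})^{1/2}G_1+n^{-1/4}|(G_2,\dots,G_n)|,
\]
so $R_n=n^{1/4}$ and $\sigma=1$. Every convex, nondecreasing, $1$-Lipschitz
function is a pointwise limit of functions $g_0$ of the above form, and their
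Gaussian means converge by dominated convergence. A diagonal argument completes the
proof of (c). \qed

The double cone of Section~\ref{sec:null-fail} consists of all multiples of the
second set $\mathcal U_n$, with no penalty. For it, $G_1$ is replaced by $|G_1|$ in
$\rho$, and $\sqrt t=\rho$.

\paragraph{Proof of Corollary~\ref{cor:valid}.} It suffices to work along a
subsequence on which $Y\rightsquigarrow g(Z)$ with $g\in\mathcal G_1$.

(i) Let $z=\Phi^{-1}(1-\alpha)>0$. By~\eqref{eq:var}, $\Var(\hat d)\le4d/m$, so the
critical value is $d+(z+o_P(1))\sqrt{2d}$. Jensen's inequality gives
$g(0)\le\E g(Z)=0$, and hence $g(x)\le\max(x,0)$ for all $x$. The limit superior of
the rejection probability is at most $\PP(g(Z)\ge z)\le\PP(Z\ge z)=\alpha$.

(ii) The hypothesis says that $(x_0-d)/\sqrt{2d}\ge g_Y(z_0)$, and
$g_Y(z_0)\to g(z_0)$. The limit superior is therefore at most
$\PP(g(Z)\ge g(z_0)+u)\le\bar\Phi(z_0+u)$.

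(iii) Let $Z'$ be an independent copy of $Z$. Then
\[
\Var(t)/2d\to\tfrac12\E\{g(Z)-g(Z')\}^2\le\tfrac12\E(Z-Z')^2=1 .
\]
Equality holds exactly when $g$ has slope one everywhere, that is, when $g(z)=z$.
\qed

\section{Proofs of Theorems~\ref{thm:convex} and~\ref{thm:converse}}
\label{app:convex}

\subsection{Theorem~\ref{thm:convex}}

Put $T=t/2$. Under (C), $\nabla T=\hat\theta$ is a proximal map and is therefore
$1$-Lipschitz. Under (E), $T$ is even. For $0\le\lambda<1$, let $\E_\lambda$ denote
expectation under the density proportional to $e^{-V}$, where
$V(x)=|x|^2/2-\lambda T(x)$. The potential $V$ is even, and
$\nabla^2V\succeq(1-\lambda)I$. All moments used below are finite, because
$T\le|x|^2/2$.

\paragraph{A variance inequality for even functions.} Let $h$ be even and locally
Lipschitz, with a gradient of polynomial growth. Then
\begin{equation}\label{eq:cfm}
\Var_\lambda(h)\le\frac{\E_\lambda|\nabla h|^2}{2(1-\lambda)} .
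\end{equation}
This inequality is due to Cordero-Erausquin, Fradelizi and Maurey~\cite{CFM}, and
we recall their argument. We may assume that $T$ is smooth. Indeed, convolution
with a narrow centered Gaussian preserves evenness and the Hessian bounds, and
changes $T$ by a uniformly small amount.

Let $\mathsf L=\Delta-\ip{\nabla V}\nabla$, and let $u$ be even, smooth and
compactly supported. Integration by parts gives
\[
\E_\lambda(\mathsf Lu)^2=\E_\lambda\|\nabla^2u\|_{\rm F}^2
+\E_\lambda\ip{\nabla^2V\,\nabla u}{\nabla u}\ge2(1-\lambda)\,\E_\lambda|\nabla u|^2 .
\]
For the first term we applied the Poincar\'e inequality, with constant
$1/(1-\lambda)$, to the odd and hence centered functions $\partial_iu$. It follows
that
\[
\big(\E_\lambda[h\,\mathsf Lu]\big)^2=\big(\E_\lambda\ip{\nabla h}{\nabla u}\big)^2
\le\frac{\E_\lambda|\nabla h|^2\ \E_\lambda(\mathsf Lu)^2}{2(1-\lambda)} .
\]
The functions $\mathsf Lu$ are dense among the centered even functions in $L^2$, by
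the density lemma of Ref.~\cite{CFM} and symmetrization. This
gives~\eqref{eq:cfm}.

\paragraph{The Laplace transform.} Let $\psi(\lambda)=\log\E e^{\lambda T}$ and
$b(\lambda)=\E_\lambda|\hat\theta|^2$. Both $T$ and $|\hat\theta|^2$ are even.
Their gradients have lengths $|\hat\theta|$ and at most $2|\hat\theta|$,
respectively. By~\eqref{eq:cfm},
\[
\psi''=\Var_\lambda(T)\le\frac b{2(1-\lambda)},\qquad
\Var_\lambda(|\hat\theta|^2)\le\frac{2b}{1-\lambda}.
\]
The Cauchy--Schwarz inequality then gives
\[
b'=\operatorname{Cov}_\lambda(|\hat\theta|^2,T)\le\frac b{1-\lambda}.
\]
Since $b(0)=v$, we get $b\le v/(1-\lambda)$, and so
$\psi''\le v/\{2(1-\lambda)^2\}$. Integrating twice from $\psi(0)=0$ and
$\psi'(0)=d/2$ gives
\begin{equation}\label{eq:psi}
\psi(\lambda)\le\frac{\lambda d}2-\frac v2\{\lambda+\log(1-\lambda)\},
\end{equation}
which is~\eqref{eq:mgf}.

\paragraph{From the Laplace transform to a normal tail.} Let $g=g_T$, which is
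convex by (Q2). For any $z$, a shift of $Z$ and two applications of Jensen's
inequality give
\[
e^{\psi(\lambda)}=\E\,e^{\lambda g(Z+z)-zZ-z^2/2}
\ge e^{\lambda\E g(Z+z)-z^2/2}\ge e^{\lambda g(z)-z^2/2}.
\]
Take $\lambda=y/(y+v)$ and $z=\sqrt{y-v\log(1+y/v)}$. With these values,
Eq.~\eqref{eq:psi} reads $\psi(\lambda)+z^2/2\le\lambda(d+y)/2$. Hence
$g(z)\le(d+y)/2$, and
\[
\PP(t>d+y)=\PP\{g(Z)>(d+y)/2\}\le\bar\Phi(z).
\]
This is~\eqref{eq:tail}. The expression $y-v\log(1+y/v)$ increases in $y$ and
decreases in $v$. Since $x-d\ge x-\bar d$ and $v\le\bar d$,
Eq.~\eqref{eq:tail1} follows. \qed

\subsection{Theorem~\ref{thm:converse}}

Expand $T=t/2$ in Hermite chaoses $T^{(q)}$, and put $\tau_q=\E(T^{(q)})^2$. By
(E), only even degrees occur. We have $T^{(2)}=(G^\top AG-\tr A)/2$, where $A$ is
the Hessian at $0$ of the convex function $\mu\mapsto\E T(G+\mu)$. Thus
$A\succeq0$ and $\nabla T^{(2)}=AG$. Since $v=\sum_qq\tau_q$ and
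$\Var(t)=4\sum_{q\ge2}\tau_q$,
\[
2d-\Var(t)=2(d-v)+\sum_{q\ge4}(2q-4)\tau_q\ \ge\ \sum_{q\ge4}q\tau_q\ \ge\ 4\sum_{q\ge4}\tau_q .
\]
The last two sums are the middle and left-hand terms of~\eqref{eq:rigid}.

An unpenalized linear model gives a $\chi^2$ law, and a $\chi^2$ law gives
$\Var(t)=2d$. Conversely, suppose that $\Var(t)=2d$. Then $v=d$ and $\tau_q=0$ for
$q\ge4$. As $t$ is continuous and $t(0)=0$, we have $t(x)=x^\top Ax$, and
$\hat\theta=Ax$ almost everywhere. By~\eqref{eq:self} and $v=d$, also
$t=|\hat\theta|^2$ almost everywhere. Hence $A^2=A$, and $A$ is an orthogonal
projection.

Evaluating~\eqref{eq:t} at its maximizer gives $\Omega(Ax)=0$ for almost every
$x$. By lower semicontinuity, $\Omega=0$ on the range of $A$. For $\theta$ outside
that range, take $x=s(I-A)\theta$. Then
\[
0=t(x)/2\ge s|(I-A)\theta|^2-|\theta|^2/2-\Omega(\theta)
\]
for every $s>0$, so $\Omega(\theta)=\infty$. \qed

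\section{Proofs for Section~\ref{sec:witness}}\label{app:witness}

\paragraph{Proposition~\ref{prop:nn}.} The class is invariant under signed
permutations of the features and under multiplication by numbers in $[0,1]$. Take a
finite set of networks and close it under both operations. The resulting subclass
spans a finite-dimensional space and defines a problem~\eqref{eq:t} that satisfies
(S), with statistic $t^\circ\le t$. By monotone convergence, we can choose the
finite set so that $\E(t-t^\circ)\le1$. It then suffices to prove the conclusions
for $t^\circ$, and for this it suffices to show that its $\kappa$ is at most
$H/\sqrt p$.

Let $\hat\theta$ and $\hat\theta'$ be independent witnesses for the subclass. Each
is a centered function of the projection of the feature vector on a subspace of
dimension at most $H$, spanned by its first-layer weights. Call these projections
$\Pi$ and $\Pi'$. Let $O$ be an independent, uniformly random signed permutation
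matrix. By invariance, $\hat\theta'\circ O^\top$ has the same law as $\hat\theta'$
and is independent of $\hat\theta$. Its projection is $O\Pi'O^\top$.

The Gebelein--Lancaster theorem~\cite[Ch.~10]{Janson} states that, for two
orthogonal projections $\Pi_1,\Pi_2$ and a standard normal vector $X$, the
correlation between functions of $\Pi_1X$ and of $\Pi_2X$ is at most
$\|\Pi_1\Pi_2\|_{\rm op}$ in absolute value. Averaging $O\Pi'O^\top$ over $O$ gives
$(\tr\Pi'/p)I$. Hence, by~\eqref{eq:cos},
\[
\kappa^2\le\E\|\Pi\,O\Pi'O^\top\|_{\rm F}^2=\E\tr\big(\Pi\,O\Pi'O^\top\big)\le H^2/p .
\]
\qed

\paragraph{Proposition~\ref{prop:repair}.} Suppose that $\kappa>\epsilon$, and let
$e$ attain the supremum in~\eqref{eq:summaries}. By~\eqref{eq:var} and Chebyshev's
inequality, $\PP(t<d/2)\le16/d\le\epsilon/2$. Together with~\eqref{eq:self}, this
gives
\[
\epsilon<\frac\epsilon2+\frac2d\,\E\ip{\hat\theta}e^2,
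\qquad\text{so}\qquad\E\ip{\hat\theta}e^2>\frac{\epsilon d}4 .
\]
Adding $e$ with a free coefficient replaces $\Omega(\theta)$ by
$\inf_s\Omega(\theta+se)$, which again satisfies (S). Evaluating the new objective
at $\hat\theta+\ip{G-\hat\theta}e\,e$ shows that the statistic increases by at
least $\ip{G-\hat\theta}e^2$. Its mean therefore increases by at least
\[
\tfrac12\E\ip{\hat\theta}e^2-1\ge\epsilon d/8-1\ge\epsilon d/16 .
\]
Repeat this while $\kappa>\epsilon$. The mean never exceeds $J$, so the number of
steps is at most $\log(J/d)/\log(1+\epsilon/16)\le17\epsilon^{-1}\log(J/d)$. \qed

\begin{thebibliography}{99}
\small
\bibitem{DW} R.~T. D'Agnolo and A.~Wulzer. Learning new physics from a machine.
\emph{Phys. Rev. D} 99, 015014 (2019).
\bibitem{DGPWZ21} R.~T. D'Agnolo, G.~Grosso, M.~Pierini, A.~Wulzer and M.~Zanetti.
Learning multivariate new physics. \emph{Eur. Phys. J. C} 81, 89 (2021).
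\bibitem{DGPWZ22} R.~T. D'Agnolo, G.~Grosso, M.~Pierini, A.~Wulzer and M.~Zanetti.
Learning new physics from an imperfect machine. \emph{Eur. Phys. J. C} 82, 275 (2022).
\bibitem{Letizia} M.~Letizia et al. Learning new physics efficiently with
nonparametric methods. \emph{Eur. Phys. J. C} 82, 879 (2022).
\bibitem{Lei} J.~Lei. Neural-network-powered new-physics searches by predictive
goodness of fit. arXiv:2611.28414 (2026).
\bibitem{Wilks} S.~S. Wilks. The large-sample distribution of the likelihood ratio
for testing composite hypotheses. \emph{Ann. Math. Statist.} 9, 60 (1938).
\bibitem{GLPW} G.~Grosso, M.~Letizia, M.~Pierini and A.~Wulzer. Goodness of fit by
Neyman--Pearson testing. \emph{SciPost Phys.} 16, 123 (2024).
\bibitem{HNS} M.~Hein, B.~Nachman and D.~Shih. Look everywhere effects in anomaly
detection. arXiv:2512.13787 (2025).
\bibitem{GRL} G.~Grosso, S.~Rodr\'iguez-Ben\'itez and L.~Lyons. The look-elsewhere
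effect in searches for new physics: from classical methods to machine learning.
arXiv:2611.34888 (2026).
\bibitem{Chernoff} H.~Chernoff. On the distribution of the likelihood ratio.
\emph{Ann. Math. Statist.} 25, 573 (1954).
\bibitem{LiuShao} X.~Liu and Y.~Shao. Asymptotics for likelihood ratio tests under
loss of identifiability. \emph{Ann. Statist.} 31, 807 (2003).
\bibitem{Fukumizu} K.~Fukumizu. Likelihood ratio of unidentifiable models and
multilayer neural networks. \emph{Ann. Statist.} 31, 833 (2003).
\bibitem{Drton} M.~Drton. Likelihood ratio tests and singularities.
\emph{Ann. Statist.} 37, 979 (2009).
\bibitem{Davies} R.~B. Davies. Hypothesis testing when a nuisance parameter is
present only under the alternative. \emph{Biometrika} 74, 33 (1987).
\bibitem{GV} E.~Gross and O.~Vitells. Trial factors for the look elsewhere effect
in high energy physics. \emph{Eur. Phys. J. C} 70, 525 (2010).
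\bibitem{Portnoy} S.~Portnoy. Asymptotic behavior of likelihood methods for
exponential families when the number of parameters tends to infinity.
\emph{Ann. Statist.} 16, 356 (1988).
\bibitem{FZZ} J.~Fan, C.~Zhang and J.~Zhang. Generalized likelihood ratio
statistics and Wilks phenomenon. \emph{Ann. Statist.} 29, 153 (2001).
\bibitem{GNP} L.~Goldstein, I.~Nourdin and G.~Peccati. Gaussian phase transitions
and conic intrinsic volumes: Steining the Steiner formula.
\emph{Ann. Appl. Probab.} 27, 1 (2017).
\bibitem{HSS} Q.~Han, B.~Sen and Y.~Shen. High-dimensional asymptotics of
likelihood ratio tests in the Gaussian sequence model under convex constraints.
\emph{Ann. Statist.} 50, 376 (2022).
\bibitem{MT} M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to
concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 926 (2014).
\bibitem{BM} S.~Boucheron and P.~Massart. A high-dimensional Wilks phenomenon.
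\emph{Probab. Theory Related Fields} 150, 405 (2011).
\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30, 207 (1975).
\bibitem{ST} V.~N. Sudakov and B.~S. Tsirelson. Extremal properties of half-spaces
for spherically invariant measures. \emph{J. Soviet Math.} 9, 9 (1978).
\bibitem{Ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss.
\emph{Math. Scand.} 53, 281 (1983).
\bibitem{DS} A.~De and R.~A. Servedio. Efficient deterministic approximate counting
for low-degree polynomial threshold functions. In \emph{Proc. STOC} (2014).
\bibitem{Kane} D.~M. Kane. A structure theorem for poorly anticoncentrated Gaussian
chaoses and applications to the study of polynomial threshold functions. In
\emph{Proc. FOCS} (2012).
\bibitem{NP} D.~Nualart and G.~Peccati. Central limit theorems for sequences of
multiple stochastic integrals. \emph{Ann. Probab.} 33, 177 (2005).
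\bibitem{PT} G.~Peccati and C.~A. Tudor. Gaussian limits for vector-valued multiple
stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, 247 (2005).
\bibitem{NOL} D.~Nualart and S.~Ortiz-Latorre. Central limit theorems for multiple
stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118,
614 (2008).
\bibitem{Barthe} F.~Barthe. An isoperimetric result for the Gaussian measure and
unconditional sets. \emph{Bull. London Math. Soc.} 33, 408 (2001).
\bibitem{BJ} M.~Barchiesi and V.~Julin. Symmetry of minimizers of a Gaussian
isoperimetric problem. \emph{Probab. Theory Related Fields} 177, 217 (2020).
\bibitem{Kwapien} S.~Kwapie\'n. A remark on the median and the expectation of
convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}, 271
(1994).
\bibitem{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for
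convex functions. \emph{Ann. Probab.} 46, 1441 (2018).
\bibitem{NPbook} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with
Malliavin Calculus}. Cambridge University Press (2012).
\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey. The (B) conjecture
for the Gaussian measure of dilates of symmetric convex sets and related problems.
\emph{J. Funct. Anal.} 214, 410 (2004).
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University
Press (1997).
\end{thebibliography}

\end{document}
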